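\documentclass[11pt,oneside]{article}

\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{indentfirst}

\def\IR{{\mathbb R}}
\def\IZ{{\mathbb Z}}
\def\X{\mathcal{X}}
\def\B{\mathcal{B}}
\def\C{\mathcal{C}}
\def\Dir{\mathcal{E}}
\def\Var{{\rm Var}}
\def\Pr{{\mathbf P}}
\def\E{{\mathbf E}}
\newcommand{\head}[1]{\bigskip\noindent\textbf{#1}}

\begin{document}
\allowdisplaybreaks

\centerline{\Large\bf The Scaling Limits of Non-Reversible MCMC}
\medskip
\centerline{\Large\bf under the $H_{-1}$ Condition}
\bigskip
\centerline{(Claude. Autonomous unpublished manuscript)}

\begin{abstract}
Consider a stationary ergodic Markov chain, not assumed reversible or
$\phi$-irreducible, and a square-integrable functional whose asymptotic
variance is finite for the additive reversibilisation of the chain (the
$H_{-1}$ condition). We determine all possible $\sqrt n$ scaling limits of
the partial sums. The subsequential limits are exactly the processes
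$aB+bB^*$, where the Brownian motions $B$ and $B^*$ are the input and output
of a quasi-reversible queue, in a sense defined below. The limits along the
full sequence are those for which the pair can be chosen self-similar. Every
non-empty closed convex scale-invariant set of such pairs is the exact limit
set of a single chain. We deduce three facts about this class of chains. The
Chebyshev multiplier for a 95\% confidence interval, $\sqrt{20}$, cannot be
lowered, even when the normalised variance converges. If the reversible
chain's standard deviation is used instead, then 2.25 is always
asymptotically valid but 1.96 is not. And the bias can fail to be
$O(1/\sqrt n)$ from almost every fixed initial state. The chains which show
these failures are not $\phi$-irreducible.
\end{abstract}

\section{Introduction}

A Markov chain Monte Carlo (MCMC) estimate is usually reported with an error
bar, and the error bar is usually justified by a Central Limit Theorem (CLT).
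For a stationary ergodic reversible chain, \cite{KV} proved that a finite
asymptotic variance is all that a CLT requires.

Many non-reversible samplers are obtained by adding an antisymmetric
perturbation to a reversible one (see e.g.\ \citealp{RBS,Bierkens}). The
natural hypothesis is then that the reversible part has finite asymptotic
variance. This is the $H_{-1}$ condition. It gives an estimator variance of
order $1/n$, and \cite{Wu} deduced tightness from it by extending the
forward-backward martingale decomposition of \cite{LZ}. CLTs have been proved
under additional resolvent or sector conditions
\citep{Toth86,Varadhan,SVY,HTV,KLO}, and for particular models
\citep{KT,Toth26}. In the other direction, \cite{Volny10} gave
counterexamples to the CLT under other non-reversible analogues of the
Kipnis--Varadhan hypothesis. None of these results says what the error can
look like under the $H_{-1}$ condition alone.

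The papers \cite{Rosenthal} and \cite{Jiang} avoid the CLT by using
Chebyshev's inequality. Their 95\% interval has multiplier about 4.48 in place
of 1.96. It is natural to ask how much of this extra width is needed. For a
$\phi$-irreducible aperiodic chain, asymptotically none of it is: a variance
bound in stationarity gives tightness, and for such chains tightness implies a
CLT \citep{Chen,BRZ}. So the question concerns chains which are ergodic
without being $\phi$-irreducible. Such chains are common in infinite
dimensions, and they are the ones for which the Kipnis--Varadhan theory was
designed. To answer the question it is not enough to know whether a CLT can
fail. One has to know which limits can take its place.

This paper finds all of those limits. In Section~2, we show that under the
$H_{-1}$ condition they are exactly the linear combinations of the Brownian
input and Brownian output of a queue (Theorems~1 and~2, and Corollary~1). In
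Section~3, we use this to show that the Chebyshev multiplier is optimal for
this class, and that the best 95\% multiplier for the reversible chain's
standard deviation lies strictly between 1.96 and 2.25. In Section~4, we
consider the bias from a fixed initial state. Section~5 contains the
construction which proves Theorem~2. Section~6 works out the examples used
along the way, and Section~7 is a short summary.

\section{Scaling Limits of MCMC Estimators}

Let $\{X_k\}$ be a Markov chain on a standard Borel space $\X$, with kernel
$P$ and stationary distribution $\pi$. Unless stated otherwise the chain is in
stationarity, and is then indexed by $\IZ$. We call it {\it ergodic} if the
stationary process is ergodic. For $h\in L^2(\pi)$, let $\bar h=h-\pi(h)$ and
$$
e_n=\frac1n\sum_{k=1}^n h(X_k),\qquad
W_n(t)=\frac1{\sqrt n}\sum_{k=1}^{nt}\bar h(X_k),\quad t\ge0 .
$$
Partial sums are always interpolated linearly, and continuous paths carry the
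topology of locally uniform convergence. Thus $W_n(1)=\sqrt n\,(e_n-\pi(h))$.

Let $P^*$ be the time reversal of $P$, and let $R=(P+P^*)/2$. Write
$\Dir(f)=\langle f,(I-R)f\rangle=\frac12\E[(f(X_1)-f(X_0))^2]$. The {\it
$H_{-1}$ condition} is that for some $C<\infty$,
\begin{equation}\label{H}
|\langle\bar h,f\rangle|\ \le\ C\,\Dir(f)^{1/2},\qquad f\in L^2(\pi).
\end{equation}
The least such $C$ is denoted $\|\bar h\|_{-1}$. By the spectral theorem,
\eqref{H} holds if and only if $h$ has finite asymptotic variance $\sigma_R^2$
for the reversible kernel $R$, and then
$$
\sigma_R^2\ =\ 2\|\bar h\|_{-1}^2-\|\bar h\|_2^2 .
$$

The limits of $W_n$ will be described using an abstract form of the
quasi-reversible queues of \cite{Burke} and \cite{Kelly}.

\head{Definition:} A {\it queue} with symbol law $\nu$ on $\IR$ is the law of
a quadruple $(Z,\xi,Z',\eta)$ such that $(Z,\xi)$ and $(Z',\eta)$ both have
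law $\mu\otimes\nu$, for some probability $\mu$ on a standard Borel space. To
run the queue, take a state $Z_0\sim\mu$ and independent {\it inputs}
$\xi_1,\xi_2,\ldots\sim\nu$. At step $k$, draw the new state and the {\it
output} $(Z_k,\eta_k)$ from the law of $(Z',\eta)$ given
$(Z,\xi)=(Z_{k-1},\xi_k)$.

\medskip
In other words, a queue is a Markov kernel on (state, symbol) pairs which
preserves $\mu\otimes\nu$. Burke's theorem holds for it:
\begin{equation}\label{burke}
(Z_k,\eta_1,\ldots,\eta_k)\ \sim\ \mu\otimes\nu^{\otimes k}.
\end{equation}
Indeed, by induction $(Z_{k-1},\xi_k)$ has law $\mu\otimes\nu$ and is
independent of the earlier outputs, so the same is true of $(Z_k,\eta_k)$.

\head{Definition:} A {\it Burke pair} is a continuous process
$(B_t,B^*_t)_{t\ge0}$, started at $(0,0)$, such that for every $\delta>0$ the
sequence
$$
\delta^{-1/2}\big(B_{k\delta}-B_{(k-1)\delta},\
B^*_{k\delta}-B^*_{(k-1)\delta}\big),\qquad k\ge1,
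$$
has the law of the inputs and outputs of some queue with symbol law $N(0,1)$.
We write $\B$ for the set of laws of Burke pairs, and $N=(B+B^*)/2$ for the
half-sum. If $(B,B^*)\sim\lambda$ and $c>0$, then $\theta_c\lambda$ is the law
of $c^{-1/2}(B_{ct},B^*_{ct})$. The pair is {\it self-similar} if
$\theta_c\lambda=\lambda$ for all $c$.

\medskip
By \eqref{burke}, $B$ and $B^*$ are both standard Brownian motions, but they
need not be jointly Gaussian. The Brownian queues of \cite{HW} and \cite{OY}
are the classical examples, and others are given in Section~6. The set $\B$ is
invariant under each $\theta_c$, and under a change of sign of either
coordinate. It is convex, since we may take disjoint unions of state spaces.
It is tight, since its marginals are fixed. The next lemma shows that it is
closed, and hence compact. Conditional independence is not preserved by weak
limits, so the state has to be chosen with some care; our choice is in the
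spirit of the prediction process of \cite{Knight}.

\head{Lemma~1:} For each $n$, let $(Z^n_k,\xi^n_k,\eta^n_k)_{k\in\IZ}$ be
stationary, with real $\xi^n_k,\eta^n_k$, and suppose the law of each triple
given the earlier ones depends only on $Z^n_{k-1}$. Suppose that for all
bounded continuous $\phi$,
$$
\E[\phi(\xi^n_1)\,|\,Z^n_0]\to\nu(\phi)\quad\text{and}\quad
\E[\phi(\eta^n_1)\,|\,Z^n_1]\to\nu(\phi)\quad\text{in }L^1 .
$$
Then any limit in law of $(\xi^n_k,\eta^n_k)_{k\ge1}$ is the input-output
sequence of a queue with symbol law $\nu$.

\begin{proof}
Let $\Phi$ be a countable family of continuous functions $\IR^2\to[0,1]$ which
contains $1$, is closed under products, and generates the Borel sets. Let
$\mathcal A$ be the countable set of formal expressions built from the symbol
$1$ by the operations $(f,g)\mapsto fg$ and $f\mapsto T_\phi f$ for
$\phi\in\Phi$. In the $n$th system, interpret each expression as a
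$[0,1]$-valued function of the state, using pointwise products and
$$
(T_\phi f)(Z^n_0)=\E\big[\phi(\xi^n_1,\eta^n_1)\,f(Z^n_1)\,\big|\,Z^n_0\big].
$$
Let $U^n_k=(f(Z^n_k))_{f\in\mathcal A}\in[0,1]^{\mathcal A}$. Along a further
subsequence, $(U^n_k,\xi^n_k,\eta^n_k)_{k\in\IZ}$ converges in law to a
stationary sequence $(U_k,\xi_k,\eta_k)$. The identities $U_k(1)=1$ and
$U_k(fg)=U_k(f)U_k(g)$ pass to the limit. So does
$$
\E\big[F\,\phi(\xi_1,\eta_1)\,U_1(f)\big]=\E\big[F\,U_0(T_\phi f)\big],
$$
for every bounded continuous function $F$ of finitely many triples with index
$k\le0$. Hence the conditional expectation of $\phi(\xi_1,\eta_1)U_1(f)$ given
the past is a function of $U_0$. These variables are closed under products and
generate $\sigma(U_1,\xi_1,\eta_1)$. By the monotone class theorem, the law of
$(U_1,\xi_1,\eta_1)$ given the past depends only on $U_0$.

Finally, for bounded continuous $F$ and $\phi$, the hypothesis gives
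$\E[F(U_0)\phi(\xi_1)]=\E[F(U_0)]\,\nu(\phi)=\E[F(U_1)\phi(\eta_1)]$. So
$(U_0,\xi_1,U_1,\eta_1)$ is a queue, and the limit sequence is a run of it.
\end{proof}

We shall use two standard facts. Let $\{d_k\}$ be stationary ergodic
square-integrable martingale differences for a stationary filtration
$\{\mathcal F_k\}$, and let $G\sim N(0,1)$. Then $n^{-1/2}\sum_{k=1}^{nt}d_k$
converges in law to $\|d_1\|_2$ times a Brownian motion
(\citealp{Billingsley}, Section~18). Also, for bounded continuous $\phi$,
\begin{equation}\label{cclt}
\E\Big[\phi\Big(n^{-1/2}\sum_{k=1}^nd_k\Big)\,\Big|\,\mathcal F_0\Big]
\ \to\ \E\,\phi(\|d_1\|_2\,G)\quad\text{in }L^1
\end{equation}
\citep{DM}.

\head{Theorem~1:} Suppose the chain is ergodic and $h$ satisfies \eqref{H}.
Then $\{W_n\}$ is tight, and there are constants $a,b\ge0$ with
$2(a^2+b^2)\le\sigma_R^2$ such that every subsequential limit has the law of
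$aB+bB^*$ for some Burke pair $(B,B^*)$.

\begin{proof}
We begin with the decomposition of \cite{LZ} and \cite{Wu}. Let
$g_m=((1+\frac1m)I-R)^{-1}\bar h$. By the spectral theorem and dominated
convergence, $(I-R)g_m\to\bar h$ in $L^2$, $\Dir(g_m-g_{m'})\to0$, and
$\Dir(g_m)\to\|\bar h\|_{-1}^2$. So $g_m(X_k)-g_m(X_{k-1})$ converges in $L^2$
to some $w_k=w(X_{k-1},X_k)$, with $\E w_k^2=2\|\bar h\|_{-1}^2$. Define
$$
h_+(X_{k-1})=-\E[w_k\,|\,X_{k-1}],\qquad h_-(X_k)=\E[w_k\,|\,X_k].
$$
Then $h_+=\lim(I-P)g_m$ and $h_-=\lim(I-P^*)g_m$, so $h_++h_-=2\bar h$. Put
$$
d_k=\tfrac12\big(w_k+h_+(X_{k-1})\big),\qquad
d^*_k=\tfrac12\big(h_-(X_k)-w_k\big).
$$
The $d_k$ are martingale differences for the chain, the $d^*_k$ are martingale
differences for the reversed chain, and
\begin{equation}\label{fb}
\sum_{k=1}^n\bar h(X_k)=\sum_{k=1}^nd_k+\sum_{k=1}^nd^*_k
+\tfrac12\big(h_+(X_n)-h_+(X_0)\big).
\end{equation}
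With $a=\|d_1\|_2$ and $b=\|d_1^*\|_2$, we have
$$
2(a^2+b^2)=\E w_1^2-\tfrac12\big(\|h_+\|_2^2+\|h_-\|_2^2\big)
\le2\|\bar h\|_{-1}^2-\|\bar h\|_2^2=\sigma_R^2 .
$$

Since $h_+\in L^2$, we have $\max_{0\le k\le Tn}|h_+(X_k)|/\sqrt n\to0$ in
probability for each $T$. After rescaling, each martingale sum in \eqref{fb}
converges to a multiple of Brownian motion (for the second, reverse time on
$[0,Tn]$). This proves tightness. If $ab=0$ it proves the theorem, with
$B^*=B$.

Now let $ab>0$. Any subsequence has a further subsequence along which the two
rescaled sums converge jointly, say to $(aB,bB^*)$. Fix $\delta>0$, let
$m=\lfloor\delta n\rfloor$, and set
$$
Z^n_k=X_{km},\qquad
\xi^n_k=\frac1{a\sqrt m}\sum_{i=(k-1)m+1}^{km}d_i,\qquad
\eta^n_k=\frac1{b\sqrt m}\sum_{i=(k-1)m+1}^{km}d^*_i .
$$
Applying \eqref{cclt} to the chain and to its reversal gives the hypothesis of
Lemma~1, with $\nu=N(0,1)$. The $(\xi^n_k,\eta^n_k)$ converge to the
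normalised $\delta$-increments of $(B,B^*)$, which is therefore a Burke pair.
\end{proof}

Our main result is a strong converse: there is no other restriction on the
limits, and we can prescribe the whole set of them. For sequences
$\xi_k,\eta_k$, write $\Xi_t=\sum_{k=1}^t\xi_k$ and $H_t=\sum_{k=1}^t\eta_k$.

\head{Theorem~2:} Let $\C\subseteq\B$ be non-empty, closed, convex, and
invariant under every $\theta_c$, and let $0<\epsilon<1$. Then there is an
ergodic Markov chain on a countable product of finite sets, with measurable
functions $\xi,\eta:\X\to\{-1,1\}$, such that $\xi_k=\xi(X_k)$ and
$\eta_k=\eta(X_k)$ satisfy the following.
\begin{itemize}
\item[(a)] From every initial state, each finite set of coordinates converges
in total variation to its stationary law, and $\xi_1,\xi_2,\ldots$ are i.i.d.\
fair signs. In stationarity the $\eta_k$ are also i.i.d.\ fair signs, and
$\Pr(\xi_0\ne\eta_0)\le\epsilon$.
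\item[(b)] Every $h=a\xi+b\eta$ satisfies \eqref{H}. If $a=b=\frac12$, then
$\sigma_R^2\le1+\epsilon$.
\item[(c)] In stationarity, the set of subsequential limit laws of
$n^{-1/2}(\Xi_{nt},H_{nt})_{t\ge0}$ is exactly $\C$.
\end{itemize}

The proof is in Section~5. Together, the two theorems give the classification.

\head{Corollary~1:} A continuous process $W$ is a subsequential limit in law
of $W_n$, for some stationary ergodic chain and some $h$ satisfying \eqref{H},
if and only if it has the law of $aB+bB^*$ with $a,b\ge0$ and $(B,B^*)$ a
Burke pair. It is such a limit along the full sequence if and only if the pair
can be chosen self-similar.

\begin{proof}
The first claim follows from Theorem~1, and from Theorem~2 with $\C=\B$. If
$\lambda\in\B$ is self-similar, then Theorem~2 with $\C=\{\lambda\}$ gives
convergence along the full sequence.

Conversely, suppose $W_n\Rightarrow W$. Since $c^{-1/2}W_n(ct)$ and
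$W_{\lfloor cn\rfloor}(t)$ have the same limit, $c^{-1/2}W(ct)$ has the law of
$W$. With $a,b$ from Theorem~1, consider the set of $\lambda\in\B$ under which
$aB+bB^*$ has the law of $W$. It is non-empty, compact and convex, and is
invariant under the commuting continuous affine maps $\theta_c$. By the
Markov--Kakutani theorem, it contains a common fixed point.
\end{proof}

\noindent\textbf{Remark.} For example, let the state be a frozen random
variable $A\in[0,1]$, and given $A$ let $B,B^*$ be Brownian motions with
correlation $2A-1$. This pair is self-similar. So any bounded scale mixture of
centred normal laws can be the limit of $\sqrt n\,(e_n-\pi(h))$ along the full
sequence.

\section{Widths of MCMC Confidence Intervals}

By the {\it $\C$-chain} we mean the chain of Theorem~2, with the functional
$h=(\xi+\eta)/2$. Then $\pi(h)=0$, and the subsequential limits of
$\sqrt n\,e_n$ are the laws of $N_1$ under the members of $\C$. Since
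$\E[(\sqrt n\,e_n)^4]\le3$, the variances converge whenever the laws do.

If $n\Var(e_n)\to V>0$ in stationarity, then by Chebyshev's inequality
$e_n\pm\alpha^{-1/2}\sqrt{V/n}$ is an asymptotically conservative $1-\alpha$
confidence interval \citep{Rosenthal,Jiang}. The $H_{-1}$ condition makes
every limit sub-Gaussian, so one might hope to shorten this interval. In fact,
one cannot.

\head{Theorem~3:} Let $0<\alpha<1$ and $0<z<\alpha^{-1/2}$. Then there is a
stationary ergodic chain, and a bounded $h$ satisfying \eqref{H}, such that
$n\Var(e_n)\to V\in(0,\infty)$ but
$$
\liminf_{n\to\infty}\Pr\big(|e_n-\pi(h)|\le z\sqrt{V/n}\,\big)\ <\ 1-\alpha .
$$

\begin{proof}
Section~6.2 gives $V>0$ and a Burke pair with $\E N_t^2=Vt$ for all $t$ and
$\Pr(|N_1|>z\sqrt V)>\alpha$. Let $\C$ be the set of all $\lambda\in\B$ under
which $\E N_t^2=Vt$ for all $t$. It is non-empty, convex and scale-invariant,
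and it is closed because $\E N_t^4\le3t^2$. For the $\C$-chain, every
subsequential limit of $\sqrt n\,e_n$ has variance $V$, so $n\Var(e_n)\to V$.
Now apply the portmanteau theorem along a subsequence which converges to the
pair of Section~6.2.
\end{proof}

If we standardise by the exact standard error at each $n$, then a single chain
has every conceivable limit.

\head{Theorem~4:} For the $\B$-chain, the subsequential limit laws of
$(e_n-\pi(h))/\sqrt{\Var(e_n)}$ are all of the laws on $\IR$ with mean $0$ and
variance at most $1$.

\begin{proof}
Note that $\Var(e_n)>0$: given the past, $\xi_n$ is a fair sign, so $h(X_n)$
can be conditionally constant only if $\eta_n=-\xi_n$. By uniform
integrability and Fatou's lemma, every limit has mean $0$ and variance at
most~$1$.

Conversely, let $F$ have finite support, mean $0$ and variance $1$. Then $F$
is a finite mixture of centred laws on at most two points. By Section~6.1 and
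the convexity of $\B$, there is a Burke pair for which $N_t/t$ is uniformly
bounded and converges in law to $F$ as $t\downarrow0$. So
$N_t/\sqrt{\Var(N_t)}\Rightarrow F$. Since $\B$ is scale-invariant, each of
these standardised laws is a subsequential limit for the $\B$-chain. The set
of subsequential limits is closed, so it contains $F$.

Finally, every law with mean $0$ and variance at most $1$ is a weak limit of
such $F$. (Take conditional expectations on fine finite partitions, and then
mix in a small amount of a symmetric two-point law to make the variance $1$.)
\end{proof}

The situation is much better if the interval is calibrated by $\sigma_R$.
Define $z_\beta$ by $\Pr(G>z_\beta)=\beta$. Part~(a) below is the usual union
bound for a forward-backward decomposition, as in \cite{LZ}; the new part
is~(b).

\head{Theorem~5:} Let $0<\alpha<1$.
\begin{itemize}
\item[(a)] Suppose the chain is ergodic, $h$ satisfies \eqref{H}, and
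$\sigma_R\le s$ for some $s>0$. If the law of $X_0$ is absolutely continuous
with respect to $\pi$, then
$$
\liminf_{n\to\infty}\Pr\big(|e_n-\pi(h)|<z_{\alpha/4}\,s/\sqrt n\,\big)
\ \ge\ 1-\alpha .
$$
\item[(b)] There are $z>z_{\alpha/2}$, a stationary ergodic chain, and a
bounded $h$ satisfying \eqref{H}, such that
$$
\liminf_{n\to\infty}\Pr\big(|e_n-\pi(h)|\le z\,\sigma_R/\sqrt n\,\big)
\ <\ 1-\alpha .
$$
\end{itemize}

\begin{proof}
(a) By \cite{Eagleson}, a $\sqrt n$ limit theorem for the partial sums of a
stationary ergodic sequence remains true under any absolutely continuous
change of the underlying ergodic measure. Apply this to each martingale sum in
\eqref{fb}. It shows that every subsequential limit of $W_n(1)$ has the form
$aG+bG^*$, where $G$ and $G^*$ are each $N(0,1)$. Since $a+b\le\sigma_R\le s$,
$$
\Pr\big(|aG+bG^*|\ge z_{\alpha/4}\,s\big)
\le\Pr(|G|\ge z_{\alpha/4})+\Pr(|G^*|\ge z_{\alpha/4})=\alpha,
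$$
and the portmanteau theorem gives the claim.

(b) Section~6.3 gives a Burke pair with $\Pr(|N_1|>z_{\alpha/2})>\alpha$.
Choose $z>z_{\alpha/2}$ and $0<\epsilon<1$ such that
$\Pr(|N_1|>z\sqrt{1+\epsilon})>\alpha$. Take the $\B$-chain with
$\sigma_R^2\le1+\epsilon$, and a subsequence converging to this pair.
\end{proof}

For $\alpha=0.05$ we have $z_{\alpha/2}\doteq1.960$,
$z_{\alpha/4}\doteq2.241$ and $\alpha^{-1/2}\doteq4.472$. So an interval based
on a reversible sampler's variance stays valid after any antisymmetric
perturbation, provided it is widened by 15\%, and some widening is necessary.
If instead the interval uses the perturbed sampler's own, possibly much
smaller, variance, then the full Chebyshev factor of about 2.3 can be needed.

\section{MCMC Bias from a Fixed Initial State}

\cite{Rosenthal} assumed that the bias is $o(1/\sqrt n)$. \cite{Jiang} removed
this assumption by a coupling argument, which uses convergence in total
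variation to transfer intervals from stationarity to $\pi$-a.e.\ initial
state. We now show that total variation convergence cannot be replaced by the
$H_{-1}$ condition together with weak convergence from every initial state.

\head{Theorem~6:} For the $\B$-chain and $\pi$-a.e.\ $x$, we have
$\limsup_n\sqrt n\,|\E_x(e_n)-\pi(h)|=\infty$, and for every $K<\infty$,
$$
\liminf_{n\to\infty}\Pr_x\big(|e_n-\pi(h)|\le K/\sqrt n\,\big)\ =\ 0 .
$$

\begin{proof}
The delay pair of Section~6.1, with $u=1$, satisfies $B^*_2-B^*_1=B_1$. So
along a subsequence, $(H_{2n}-H_n-\Xi_n)/\sqrt n\to0$ in probability, and also
in $L^1$ since it is bounded in $L^2$. Let
$A_n=n^{-1/2}\sum_{k=1-n}^0\xi_k$ and $m_n(x)=\E_x(H_n)/\sqrt n$. By
stationarity, $\|H_n/\sqrt n-A_n\|_1\to0$ along the subsequence. Conditioning
on $(X_k)_{k\le0}$ gives $\|m_n(X_0)-A_n\|_1\to0$, and hence
$\|H_n/\sqrt n-m_n(X_0)\|_1\to0$.

Thin the subsequence so that these norms are summable. Along it,
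$m_n(X_0)-A_n\to0$ a.s., and $\E_x|H_n/\sqrt n-m_n(x)|\to0$ for $\pi$-a.e.\
$x$. The $\xi_k$ are i.i.d.\ fair signs, so the classical CLT and the zero-one
law give $\limsup A_n=\infty$ a.s.\ along this subsequence. Thus
$\limsup m_n(x)=\infty$ along it, for $\pi$-a.e.\ $x$.

Under $\Pr_x$, the variable $\Xi_n/\sqrt n$ has mean $0$ and variance $1$.
Therefore $\sqrt n\,\E_x(e_n)=m_n(x)/2$, and $\sqrt n\,e_n-m_n(x)/2$ is tight
under $\Pr_x$ along the subsequence. Both claims follow.
\end{proof}

\section{Constructing Chains with Given Limits}

We now prove Theorem~2. The chain will be an infinite series of finite queues,
each feeding its output to the next. Each of them imitates a Burke pair over a
range of time scales, and is almost invisible at shorter and longer scales.
The scale at which one queue hands over to the next is random, so that any
given $n$ is unlikely to fall within a handover.

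\subsection{Imitating a Burke Pair with Few Sign Changes}

Let $\nu_r$ be the law of a sum of $r$ independent fair signs. Let $\psi_\ell$
be the quantile map with $\psi_\ell(G)\sim\nu_\ell$, and let
$\kappa_\ell=\|\ell^{-1/2}\psi_\ell(G)-G\|_2$. By the classical CLT and the
equality of second moments, $\kappa_\ell\to0$. Below, $C$ denotes absolute
constants.

\head{Lemma~2:} Let $\lambda\in\B$, and let $\ell\le M$ be positive integers.
There is a queue with finitely many states and symbol law $\nu_1$, such that
$\Pr(\xi_1\ne\eta_1)\le2/\sqrt\ell$, whose run can be coupled with
$(B,B^*)\sim\lambda$ so that for all $\ell\le m\le M$,
$$
\E\sup_{t\le m}\big(|\Xi_t-B_t|+|H_t-B^*_t|\big)
\ \le\ C\big(\kappa_\ell\,m^{1/2}+(m\ell)^{1/4}\big).
$$

\begin{proof}
{\it Step 1: a finite queue for blocks.} Take the queue which describes
$\lambda$ on the grid $\delta=\ell$, with inputs and outputs $(G_k,G^*_k)$.
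Applying $\psi_\ell$ to both symbols gives a queue $(Z,V,Z',V^*)$ with symbol
law $\nu_\ell$. The operators
$$
T_{v,v^*}f(Z)=\E\big[{\bf 1}\{V=v,\,V^*=v^*\}\,f(Z')\,\big|\,Z\big]
$$
are contractions of $L^1(\mu)$, and an input-output word has probability
$\mu(T_{v_1,v_1^*}\cdots T_{v_k,v_k^*}1)$. Replacing $Z$ and $Z'$ by their
cells in a finite partition gives another queue. Its operators are
$\Pi T_{v,v^*}\Pi$, where $\Pi$ is conditional expectation given the
partition. Along a generating sequence of partitions, $\Pi\to I$ strongly, so
the probabilities of words converge.

The symbols are bounded. So we may choose a finite queue, the {\it block
queue}, whose run $(V_k,V^*_k)$ can be coupled with $(B,B^*)$ so that
$\E\sum_{k\le M+1}(|V_k-\psi_\ell(G_k)|+|V^*_k-\psi_\ell(G^*_k)|)\le1$. Each of
$\{G_k\}$ and $\{G_k^*\}$ is i.i.d., so Doob's inequality gives
\begin{equation}\label{doob}
\E\max_{k\le m/\ell+1}\Big(\Big|\sum_{i\le k}V_i-B_{k\ell}\Big|
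+\Big|\sum_{i\le k}V^*_i-B^*_{k\ell}\Big|\Big)\le C\kappa_\ell\,m^{1/2}+1 .
\end{equation}

{\it Step 2: absorbing and emitting a block sum.} For $r\ge1$, let
$(S',\zeta')\sim\nu_{r-1}\otimes\nu_1$ and $S=S'+\zeta'$. Then
$\Pr(\zeta'=1\,|\,S)=\frac12+\frac S{2r}$. Given $S$, let $\zeta$ be a fair
sign which is maximally coupled with $\zeta'$. Then
$(S,\zeta)\sim\nu_r\otimes\nu_1$, and
$$
\Pr(\zeta\ne\zeta')=\frac{\E|S|}{2r}\le\frac1{2\sqrt r}.
$$
The {\it absorber} $\mathsf A_r$ is the conditional law of $(S,\zeta)$ given
$(S',\zeta')$, and the {\it emitter} $\mathsf E_r$ is the conditional law of
$(S',\zeta')$ given $(S,\zeta)$. Both act on (register, symbol) pairs, and
they carry the two product laws to one another. The absorber adds its incoming
symbol to its register. The emitter subtracts its outgoing symbol from its
register. (These are discrete relatives of the Brownian bridge transformations
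in \citealp{JY}.)

{\it Step 3: the queue.} Its state is $(c,A,A',Z)$, where the phase $c$ is
uniform on $\{0,\ldots,\ell-1\}$. Given $c$, the registers $A\sim\nu_c$ and
$A'\sim\nu_{\ell-c}$ and the stationary state $Z$ of the block queue are
independent. In one step, the symbol passes through $\mathsf A_{c+1}$ with
register $A$, and then through $\mathsf E_{\ell-c}$ with register $A'$, and
$c$ increases by one. If $c$ reaches $\ell$, then $A\sim\nu_\ell$ and $A'=0$.
In that case we feed $A$ to the block queue, store its output in $A'$, and
reset $A$ and $c$ to $0$.

Each operation carries a product law to the next product law, so this is a
queue. Averaging over the phase,
$\Pr(\xi_1\ne\eta_1)\le\ell^{-1}\sum_{r\le\ell}r^{-1/2}\le2/\sqrt\ell$.

The block queue is used at the times $\tau_k=k\ell-c_0$. If $(V_k,V_k^*)$ are
its inputs and outputs, then
$$
\Xi_{\tau_k}=V_1+\cdots+V_k-A_0,\qquad
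H_{\tau_{k+1}}=A'_0+V^*_1+\cdots+V^*_k .
$$
The $V_k$ are i.i.d.\ with law $\nu_\ell$ and independent of $Z_0$. So
$(V_k,V^*_k)$ is a run of the block queue, and we can attach the coupling from
Step~1.

For $t\le m$ and $k=\lfloor t/\ell\rfloor+1$, the times $k\ell$, $\tau_k$ and
$\tau_{k+1}$ are within $2\ell$ of $t$. Each of $\Xi,H,B,B^*$ is a simple
random walk or a Brownian motion. Its oscillation over an interval of length
$4\ell$ has fourth moment at most $C\ell^2$. Covering $[0,3m]$ by $Cm/\ell$
such intervals, its largest increment over a time span of at most $2\ell$ has
expectation at most $C(m\ell)^{1/4}$. Also $\E|A_0|+\E|A_0'|\le2\sqrt\ell$.
Combining these bounds with \eqref{doob} proves the lemma.
\end{proof}

\subsection{The Infinite Series of Queues}

Fix an integer $L_1\ge2$ with $6L_1^{-2}\le\epsilon$, and let $L_{s+1}=L_s^5$.
Divide the positive integers into consecutive intervals $J_1,J_2,\ldots$ with
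$|J_j|=j$. Set
$$
n_j=L_{\min J_{j+1}},\qquad K_j=L^2_{\max J_{j+1}},\qquad r_j=n_{j+1}^{-2}.
$$
Choose $\lambda_1,\lambda_2,\ldots\in\C$ so that every tail of this sequence
is dense in $\C$. For $s\in J_j$, let $Q_s$ be the queue given by Lemma~2 for
the law $\theta_{1/n_j}\lambda_j$, with $\ell=L_s^4$ and $M=n_{j+1}^2$. We
discard any states of probability zero.

The state of {\it stage $j$} is $Z^j=(I_j,Y_j,U_j)$. Under its reference law,
the index $I_j$ is uniform on $J_j$; given $I_j$, the variable $Y_j$ is a
stationary state of $Q_{I_j}$; and the counter $U_j$ is independent and
uniform on $\{1,\ldots,K_j\}$. Let $Z=(Z^j)_{j\ge1}$, and let $\mu$ be the
product of the reference laws. The range of $U_j$ is divided into consecutive
{\it cells} of length $L^2_{I_{j+1}}$, a number which divides $K_j$. Note that
the cells depend on the index of the {\it next} stage.

In each time step, a fresh fair sign $\xi^0$ passes through stages
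$1,2,\ldots$ in order. Stage $j$ receives $\xi^{j-1}$ and produces $\xi^j$ as
follows.
\begin{itemize}
\item[(i)] With probability $r_j$, redraw $(I_j,Y_j)$ from its reference law.
\item[(ii)] The stage is {\it blocked} if $\xi^{j-1}=1$ and $U_j$ is at the
top of its cell, or if $\xi^{j-1}=-1$ and $U_j$ is at the bottom of its cell.
In that case set $\xi^j=\xi^{j-1}$ and do nothing more. Otherwise, apply
$Q_{I_j}$ to $(Y_j,\xi^{j-1})$, flip its output with probability $r_j$, call
the result $\xi^j$, and add $(\xi^{j-1}-\xi^j)/2$ to $U_j$.
\end{itemize}

Both operations preserve the law $\mu\otimes\nu_1$ of the pair (whole state,
current symbol). This is clear for (i). For (ii), fix the indices and the
other stages. The blocked values of (counter, symbol) are left alone. The
other values fall into classes $\{(u,1),(u+1,-1)\}$, with $u$ and $u+1$ in the
same cell, and (ii) never changes the class. Given the class, the pair ($Y_j$,
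symbol) has its product law, which is preserved by $Q_{I_j}$ and by the flip.

So if $Z\sim\mu$, then by Lemma~2,
$$
\sum_j\Pr(\xi^j\ne\xi^{j-1})\le\sum_j\big(2L_{\min J_j}^{-2}+r_j\big)
\le6L_1^{-2}\le\epsilon .
$$
Hence $\xi^j$ is a.s.\ eventually equal to $\eta:=\limsup_j\xi^j$. For
$i\le j$, the new states of stages $1,\ldots,i$ and the symbol $\xi^j$ have
the product law. Letting $j\to\infty$ and then $i\to\infty$ shows that the
whole series is itself a queue, with input $\xi=\xi^0$ and output $\eta$.

Writing $k$ for time, our Markov chain is
$$
X_k=\big(Z_{k-1},\ Z_k,\ (\xi^j_k)_{j\ge0}\big),
$$
and $\pi$ is its law when $Z_{k-1}\sim\mu$.

\subsection{Proof of Theorem~2}

{\it Part (a).} For each $j$, the vector $(Z^1,\ldots,Z^j,I_{j+1})$ is a
finite Markov chain on its own. For each $i\le j+1$, fix a value of
$(I_i,Y_i)$ with $I_i=\max J_i$. Consider the event that, for
$2+K_1+\cdots+K_j$ consecutive steps, the input is $-1$, each of these pairs
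is redrawn to its fixed value, and each stage $i\le j$ outputs $1$ whenever it
is not blocked. This event has positive probability from every state.

On this event none of the first $j$ counters ever increases, and after the
first step each has just one cell. The counter $U_1$ falls to $1$. From then
on stage~1 is blocked and passes on $-1$, so $U_2$ falls to $1$, and so on.
The final state does not depend on the initial one. So each of these finite
chains satisfies Doeblin's condition. This gives the convergence in (a). It
also shows that $\pi$ is the only stationary law, so the chain is ergodic. The
remaining claims follow from the construction and \eqref{burke}.

\medskip
{\it Part (b).} The sign $\xi_1$ is independent of $X_0$. The sign $\eta_0$ is
independent of $Z_0$, and hence of $X_1$. So for $f\in L^2(\pi)$,
$$
\langle a\xi+b\eta,f\rangle
=\E\big[(a\xi_1-b\eta_0)\,(f(X_1)-f(X_0))\big]
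\le\big(2(a^2+b^2)\,\Dir(f)\big)^{1/2}.
$$
This is \eqref{H}. If $a=b=\frac12$, then $\|h\|_{-1}^2\le1$ and
$\|h\|_2^2=\Pr(\xi_0=\eta_0)\ge1-\epsilon$, so $\sigma_R^2\le1+\epsilon$.

\medskip
{\it Part (c).} For $n_j\le n<n_{j+1}$, let $p_n=\Pr(n\le L_{I_{j+1}})$ and
$$
\bar\lambda_n=p_n\,\theta_{n/n_j}\lambda_j
+(1-p_n)\,\theta_{n/n_{j+1}}\lambda_{j+1}.
$$
Then $\bar\lambda_n\in\C$ and $\bar\lambda_{n_j}=\lambda_j$, so the set of
limit points of $\{\bar\lambda_n\}$ is exactly $\C$. Fix a positive integer
$T$. It suffices to couple $n^{-1/2}(\Xi_{nt},H_{nt})$ with a process of law
$\bar\lambda_n$ so that their uniform distance on $[0,T]$ tends to $0$ in
probability.

First suppress all redraws and flips in stages $j,j+1,\ldots$. This alters the
first $Tn$ steps with probability at most
$2Tn\sum_{i\ge j}r_i\le4T/n_{j+1}$. The indices $I_j,I_{j+1},\ldots$ are now
constant in time, and we condition on them. Every operation still preserves
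the conditional product law.

Call stage $i$ {\it active} if
$$
L_{I_i}^5\ \le\ n\ \le\ L_{I_{i+1}} .
$$
We always have $L_{I_j}^5\le n_j\le n<n_{j+1}\le L_{I_{j+2}}$. So stage $j$ is
active with probability $p_n$. Otherwise stage $j+1$ is active, unless
$L_{I_{j+1}}<n<L_{I_{j+1}}^5$. This exception occurs for at most one value of
$I_{j+1}$, so it has probability at most $1/(j+1)$. Now suppose that
$i\in\{j,j+1\}$ is active. We treat the later stages, the earlier stages and
stage $i$ in turn.

A stage $m>i$ changes a given symbol with probability at most $2L_{I_m}^{-2}$.
So $\eta_k=\xi^i_k$ for all $k\le Tn$, except with probability at most
$4TnL_{I_{i+1}}^{-2}\le4T/n$.

For a stage $m<i$, the sum $\sum_{k\le t}(\xi^{m-1}_k-\xi^m_k)$ is twice the
net change in $U_m$. Since $I_i$ is constant, $U_{i-1}$ stays in one cell, of
length $L_{I_i}^2$. The earlier counters have total range
$K_1+\cdots+K_{i-2}\le L_{I_i}^2$. Hence
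$$
\sup_t\Big|\Xi_t-\sum_{k\le t}\xi^{i-1}_k\Big|\le4L_{I_i}^2\le4n^{2/5}.
$$

Finally, the inputs of stage $i$ are i.i.d.\ fair signs, by \eqref{burke}
applied to the first $i-1$ stages. Given the conditioned indices, they are
independent of the initial state and the internal randomness of stage $i$. At
each step this stage is blocked with probability $L_{I_{i+1}}^{-2}\le n^{-2}$.
So, except with probability $T/n$, its first $Tn$ steps agree with a run of
$Q_{I_i}$. Apply Lemma~2 with $m=Tn$, which is at most $n_{i+1}^2$ for large
$n$. Here $\ell=L_{I_i}^4$ satisfies $n_{j-1}^4\le\ell\le n^{4/5}$, so the
coupling error is $o(\sqrt n)$, uniformly in the conditioned indices. After
rescaling by $n$, the approximating pair has law $\theta_{n/n_i}\lambda_i$.

Combining the three estimates and averaging over the indices gives the
required coupling. \qed

\section{Examples of Burke Pairs}

Our examples are Markov mechanisms in continuous time, with a state, a
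Brownian input and an output. Call a mechanism {\it balanced} for a law $\mu$
if the following holds on every time interval: when the initial state has law
$\mu$ and is independent of the input, the final state has law $\mu$ and is
independent of the output, which is again Brownian.

By the argument for \eqref{burke}, this property is preserved when balanced
mechanisms are run one after another, or are separated by instantaneous
$\mu$-preserving changes of state. If a periodic schedule of them is started
at a uniformly random phase, then adding the phase to the state gives a queue
on every grid. The input and output then form a Burke pair.

\subsection{Delay Pairs and Langevin Pairs}

For a two-sided Brownian motion $B$ and $u>0$, let $B^*_t=B_{t-u}-B_{-u}$.
This {\it delay pair} is balanced, with the increments of $B$ on $[t-u,t]$ as
its state. Let $\lambda^u\in\B$ be the law of $(B,-B^*)$. Under $\lambda^u$,
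we have $\E N_t^2=\min(t,u)/2$.

Next, let $dY=\beta(Y)\,dt+dB$ be a stationary, and hence reversible,
diffusion on $\IR$. We need only linear drifts and drifts which are constant
on each half-line. The {\it Langevin pair} has state $Y_t$ and output
$$
B^*_t=B_t+2\int_0^t\beta(Y_s)\,ds .
$$
The reversed path $(Y_{t-s})_{s\le t}$ has the same law as $Y$. Its driving
noise is $Y_{t-s}-Y_t-\int_{t-s}^t\beta(Y_r)\,dr=B^*_{t-s}-B^*_t$, which is
therefore a Brownian motion independent of $Y_t$. So this mechanism is
balanced.

The sign-changed pair $(-B,B^*)$ has half-sum $N_t=\int_0^t\beta(Y_s)\,ds$.
Take $\beta=u>0$ on $(-\infty,0)$ and $\beta=-v<0$ on $[0,\infty)$. Then
$\beta(Y_0)$ has the centred law on $\{u,-v\}$, and $N_t/t\to\beta(Y_0)$
boundedly as $t\downarrow0$. The point mass at $0$ is obtained from the pair
$(B,-B)$.

\subsection{A Pair which Nearly Attains Chebyshev's Bound}

Given $0<\alpha<1$ and $0<z<\alpha^{-1/2}$, choose $p$ with
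$\alpha<p<\min(1,z^{-2})$, and let $0<\gamma<1$. Use a schedule of period
$1/p$, in which each period begins with a {\it pulse} of length $\gamma$. At
the start of each pulse, redraw $Y$ from its stationary law. During the pulse,
run the sign-changed Langevin pair with $u=v=1$. Between pulses, output minus
the input. Call the resulting law $\lambda'$.

The half-sum moves only during pulses, with velocity $\beta(Y)=\pm1$. With
probability $p(1-\gamma)$, the interval $[0,1]$ contains one whole pulse and
meets no other. The probability that $Y$ changes sign during a pulse tends to
$0$ with $\gamma$. So $\lambda'(|N_1|=\gamma)\ge p-o(1)$ as
$\gamma\downarrow0$.

Given the phase, different pulses are independent and centred. So the velocity
has autocovariance $c(s)=p\,(\gamma-s)^+\,\E[\beta(Y_0)\beta(Y_s)]$, where the
last factor lies in $[0,1]$ by reversibility. Let
$w=2\int_0^\infty c(s)\,ds$, so that $0<w\le p\gamma^2$. Under $\lambda'$,
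$$
\E N_t^2=2\int_0^t(t-s)\,c(s)\,ds=wt-2\int_0^\infty\min(t,s)\,c(s)\,ds .
$$
We cancel the last term by mixing in delay pairs. Since $\B$ is compact and
convex, it contains
$$
\lambda=\frac1{1+2w}\Big(\lambda'+4\int_0^\infty c(s)\,\lambda^s\,ds\Big).
$$
Under $\lambda$ we have $\E N_t^2=Vt$ for all $t$, where
$V=w/(1+2w)\le p\gamma^2$. Thus $z\sqrt V<\gamma$, and
$\lambda(|N_1|>z\sqrt V)\ge(p-o(1))/(1+2w)>\alpha$ for small $\gamma$.

\subsection{A Pair which Exceeds the Normal Tail}

Given $z>0$, we construct a Burke pair with $\Pr(|N_1|>z)>\Pr(|G|>z)$. The
state of a queue is independent of its past output, but it can still carry
that output as a rotation of a Gaussian vector. We use this to make
$B_1-B_1^*$ depend on the approximate value of $B_1$.

Choose $\omega>z$ with $\sin(\omega z)=1$. Let $m\ge2$ be an integer, and let
$\epsilon>0$. Cut time into slots of length $1/m$, labelled cyclically by
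$1,\ldots,m$, with a uniformly random phase. Let $f=1$ in the first half of
each slot and $f=-1$ in the second half. Apart from the phase, the state
consists of $m$ independent standard normal vectors in $\IR^2$. During a slot
with label $i$, the $i$th vector is {\it in use}. Its second coordinate is
frozen, while its first coordinate $Y$ and the output obey
$$
dY=\epsilon f\,dB-\tfrac12\epsilon^2Y\,dt,\qquad
dB^*=dB-\epsilon fY\,dt .
$$
All of the other vectors rotate through $\omega$ times the increment of $B$.

On each half-slot, $Y/\epsilon$ gives a Langevin pair, up to signs. Given the
input and the vector in use, the rotated vectors are still independent
standard normals. So the mechanism is balanced, and $(B,B^*)$ is a Burke pair.

Condition on the phase. The interval $[0,1]$ has a middle part, made of $m-1$
whole slots, and two end pieces with a common label and total length $1/m$.
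The integrals of $f$ over the end pieces are $F$ and $-F$, where $F$ depends
only on the phase and $\E F^2>0$. Let $M$ and $M'$ be the total increments of
$B$ over the middle part and over the end pieces. Let $D$ and $D'$ be the
integrals of $\epsilon fY/2$ over the same sets. Then
$$
N_1=(M-D)+(M'-D').
$$
By rotation invariance, the values of the $m$ vectors when they are first used
in $[0,1]$ are independent standard normals, independent of $B$. Below, $m$ is
fixed, $\epsilon\to0$, and error terms are uniform in the phase and in $M$.

The pair $(M,D)$ is centred Gaussian. The output $M-2D$ has the same variance
as $M$, so $\Var(M-D)=1-\frac1m-\E D^2$. Within a slot, $Y$ moves by
$O(\epsilon)$ in $L^2$ and $f$ integrates to zero. Hence
$\|D\|_2=O(\epsilon^2)$.

Now also condition on the inputs and the vectors used in the middle part. Then
$(M',D')$ is centred Gaussian. Its law depends only on the angle $\omega M$
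through which the remaining vector turns between the two end pieces. For each
fixed angle, the output $M'-2D'$ has variance $1/m$. So the conditional
variance of $M'-D'$ is $\frac1m-\E[D'^2\,|\,M]$. Up to $O(\epsilon^2)$ in
$L^2$, $D'$ is $\epsilon F/2$ times the difference between the first
coordinates of a standard normal vector and of its rotation by $\omega M$.
Therefore
$$
\E[D'^2\,|\,M]=\tfrac12\epsilon^2F^2\,(1-\cos\omega M)+O(\epsilon^3).
$$

Let $\Psi(x,s)=\Pr(|x+\sqrt s\,G|>z)$. Its derivatives are bounded for
$s\ge1/(2m)$, and $\partial_s\Psi=\frac12\partial_x^2\Psi$. Also
$\E\Psi(M-D,\frac1m)=\Pr(|G|>z)+O(\epsilon^4)$. Expanding in $s$ and averaging
over the phase, we obtain
\begin{align*}
\Pr(|N_1|>z)&=\E\,\Psi\big(M-D,\ \tfrac1m-\E[D'^2\,|\,M]\big)\\
&=\Pr(|G|>z)-\tfrac14\epsilon^2\,\E(F^2)\,\Delta_m+O(\epsilon^3),
\end{align*}
where $\Delta_m=\E[(1-\cos\omega M)\,\partial_x^2\Psi(M,\frac1m)]$. Let
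$\varphi$ be the standard normal density, and let
$k(x)=(1-\cos\omega x)\varphi(x)$. Integrating by parts twice and using
dominated convergence,
$$
\lim_{m\to\infty}\Delta_m=\int_{|x|>z}k''(x)\,dx=-2k'(z)
=-2\varphi(z)\,(\omega-z)<0 .
$$
Choosing first $m$ large and then $\epsilon$ small gives
$\Pr(|N_1|>z)>\Pr(|G|>z)$, as required.

\section{Summary}

For stationary ergodic chains under the $H_{-1}$ condition, the possible
$\sqrt n$ scaling limits are exactly the processes $aB+bB^*$ with $(B,B^*)$ a
Burke pair, and limits along the full sequence correspond to self-similar
pairs. Any non-empty closed convex scale-invariant set of pairs is the limit
set of one chain. This turns questions about worst-case asymptotic coverage
into questions about Burke pairs. In this way we found that the Chebyshev
multiplier $\alpha^{-1/2}$ is optimal when the chain's own variance is used,
that the optimal multiplier of $\sigma_R$ lies in
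$(z_{\alpha/2},z_{\alpha/4}]$, and that from fixed initial states no interval
$e_n\pm K/\sqrt n$ need be valid. We have not determined the exact multiplier
of $\sigma_R$. The extremal chains were built for the purpose and are not
$\phi$-irreducible, so they describe what the $H_{-1}$ condition can
guarantee, and not how any particular sampler behaves.

\end{document}
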